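\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{rmk}[Th]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\overline\alpha_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\z}{\bm z}

\title{Extreme $L^1$-multivariate expectiles with functional covariates:\\
uniqueness, asymptotic normality and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article deals with the estimation of extreme multivariate $L^1$-expectiles given a functional covariate. These risk measures are governed by a nonlinear system. Di Bernardino, Lalo\"e and Pakzad stated a consistency theorem with rate for its solution, taking for granted that the solution is unique and that a descent algorithm finds it. We remove both assumptions. For every tail dependence structure and every tail index in $(0,1)$, the system has exactly one solution, and an explicit iteration estimates it with an explicit error bound. When the Jacobian is invertible, as it is whenever the spectral measure spans the space, the iteration converges geometrically and the estimator is asymptotically normal, with no smoothness condition on the copula. Lower bounds show that the rate is minimax optimal, up to a logarithm in general and exactly for the usual small ball probabilities, one critical tail index excepted. A singular Jacobian costs a square root, and this loss cannot be avoided.
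\end{abstract}

\section{Introduction}

Measuring the risk of rare and large losses is a basic task in insurance, finance and environmental science. The expectiles of \cite{NP} are attractive for this purpose because they are both coherent and elicitable \cite{BKMR,Ziegel}. For a single heavy-tailed loss, their estimation at extreme levels is well understood. Gaussian limits are given in \cite{DGS}, in \cite{GSU} when a functional covariate is recorded, and in \cite{PS} jointly for several univariate expectiles.

When several positions are managed together, the risk measure itself should reflect their dependence. The multivariate $L^1$-expectiles of \cite{MRS17} do so. At extreme levels they are called MEEs (\emph{Multivariate Extreme Expectiles}). It is shown in \cite{MRS18} that the cluster points of the normalized MEEs solve a nonlinear system, which is solved there for comonotonic and for asymptotically independent risks. For general dependence, \cite{BDM} turn the system into a least squares problem and study the consistency of a plug-in estimator computed by the BFGS algorithm.

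The closest work to ours is that of Di Bernardino, Lalo\"e and Pakzad \cite{DLP}, who add a functional covariate and a rate. Their Theorem 5.1 is, to our knowledge, the strongest statement available on this problem. It treats the solution $\bm\Theta^\star$ as unique. It assumes that the iterates remain in a compact set and that the algorithm reaches the global minimum of a nonconvex loss. Its conclusion is convergence in probability at speeds strictly below $\sqrt{n\ab\psi(h_n)}$, where $\ab$ is the tail fraction in use and $\psi(h_n)$ a small ball probability. It gives neither a limit law nor a lower bound.

We improve this theorem in four ways.
\begin{enumerate}[label=(\arabic*)]
\item We prove that $\bm\Theta^\star$ exists and is unique for every dependence structure, with a quantitative stability inequality (Proposition \ref{prop:system}).
\item We bound the error of an explicit algorithm with no assumption on its behaviour (Theorem \ref{th:main}(i)). If the Jacobian is invertible, the optimization error decays geometrically in the number $m$ of steps, instead of like $1/m$.
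\item In that case we reach the speed $\sqrt{n\ab\psi(h_n)}$ itself and obtain a Gaussian limit, for every tail index $\gamma\in(0,1)$ (Theorem \ref{th:main}(ii)).
\item We prove matching minimax lower bounds (Theorem \ref{th:minimax} and Corollary \ref{cor:rates}). They reveal a phase transition in $\gamma$. They also show that a term missing from the rate printed in \cite{DLP} is necessary; see Section \ref{sec:discussion}.
\end{enumerate}

Two ideas drive the proofs. First, after a change of variables the system is the gradient of a convex function. This function inherits its convexity from the score of \cite{MRS17}, and we show that it always grows at least cubically. Second, the system involves singular integrals of tail dependence functions. Integrals of this kind occur for the marginal expected shortfall in \cite{CEHZ}, where $\gamma<1/2$ is required. We estimate the integrand with a threshold that depends on the direction. The size of tail empirical processes near the axes is known from \cite{EHL}, and the fact that integration can replace smoothness of the dependence function from \cite{EKS,BSV}. Our lower bounds use the two-point method, as applied to extremes in \cite{HW,DH}.

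Section \ref{sec:notation} sets up the model and Section \ref{sec:system} studies the limiting system. The estimator is built in Section \ref{sec:est}. Section \ref{sec:main} contains the main results, the proof of Theorem \ref{th:main} from an intermediate proposition, and a discussion of the hypotheses. That proposition is proved in Section \ref{sec:proof}, and the remaining proofs are in Section \ref{sec:aux}.

\section{Notation and preliminaries}\label{sec:notation}

Let $(\bm X,Y)$ take values in $\R^d\times E$, where $d\ge2$ and $E$ is a separable Banach space. A version $(\p_{y'})_{y'\in E}$ of the conditional law of $\bm X$ is fixed, and its margins are continuous. We fix $y\in E$ and mostly drop it from the notation. The small ball probability $\psi(h)=\p(\|Y-y\|_E\le h)$ is assumed positive for $h>0$. We put
\[
\overline F_j(x)=\p_y(X_j>x),\qquad q_j(1-p)=\inf\{x:\overline F_j(x)\le p\},
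\]
and $\overline C_{jk}(p,p')=\p_y(\overline F_j(X_j)\le p,\ \overline F_k(X_k)\le p')$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants that may change from line to line.

\begin{Def}[Conditional tail model]\label{def:model}
The following holds under $\p_y$.
\begin{enumerate}[label=($\mathcal H$\arabic*)]
\item $\overline F_1$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1$, and $\overline F_j(x)/\overline F_1(x)\to c_j\in(0,\infty)$ as $x\to\infty$.
\item There is a measure $S$ on $\{\bm w\in[0,1]^d:\max_jw_j=1\}$ such that, for nonempty $I\subset\{1,\dots,d\}$ and $x_j\ge0$,
\[
\lim_{t\downarrow0}t^{-1}\p_y\big(\overline F_j(X_j)\le tx_j,\ j\in I\big)=\int\min_{j\in I}(x_jw_j)\,S(\mathrm d\bm w).
\]
\end{enumerate}
\end{Def}

This is multivariate regular variation of the upper tail with equivalent margins, in spectral form \cite[Chapter 6]{HF}. Note that $\int w_j\dd S=1$, so that $S$ has mass at most $d$. We set $a_j=c_j^\gamma$, which is the limit of $q_j(\alpha)/q_1(\alpha)$ as $\alpha\to1$. The tail dependence functions are
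\[
\lambda_{jk}(x,x')=\int\min(xw_j,x'w_k)\,S(\mathrm d\bm w),\qquad\lambda_{jk}(u):=\lambda_{jk}(u,1).
\]
They are concave, homogeneous of degree one, and nondecreasing and $1$-Lipschitz in each argument. In particular $0\le\lambda_{jk}(u)\le\lambda_{kk}(u)=u\wedge1$ and $\lambda_{jk}(u)=u\lambda_{kj}(1/u)$. Monotonicity and homogeneity also give
\begin{equation}\label{eq:hom}
|\lambda_{jk}(p,t')-\lambda_{jk}(p,t)|\le p\,|t'/t-1|.
\end{equation}

\section{Functional MEEs and their optimum system}\label{sec:system}

The functional $L^1$-expectile $\bm e_\alpha=(e^1_\alpha,\dots,e^d_\alpha)$ minimizes $\bm x\mapsto\E_y[s_\alpha(\bm X-\bm x)-s_\alpha(\bm X)]$, where $s_\alpha(\bm x)=\alpha\|\bm x_+\|_1^2+(1-\alpha)\|\bm x_-\|_1^2$ and $\bm X$ is supposed integrable. By \cite[Propositions 2.1, 2.3 and 2.4]{MRS18}, the vector
$\big((1-\alpha)/\overline F_1(e^1_\alpha),\,e^2_\alpha/e^1_\alpha,\dots,e^d_\alpha/e^1_\alpha\big)$
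stays in a compact subset of $(0,\infty)^d$ as $\alpha\to1$. Its cluster points $\bm\Theta=(\eta,\beta_2,\dots,\beta_d)$ satisfy, with $\beta_1=1$,
\begin{equation}\label{eq:system}
\frac{\gamma}{1-\gamma}+\sum_{j\ne k}\int_{\beta_j/\beta_k}^\infty\lambda_{jk}\Big(\frac{c_j}{c_k}t^{-1/\gamma}\Big)\dd t-\eta\,\frac{\beta_k^{1/\gamma-1}}{c_k}\sum_{j=1}^d\beta_j=0,\qquad1\le k\le d.
\end{equation}
This is system (8) of \cite{DLP}. We rescale its equations instead of summing their squares.

\begin{Def}[Optimality field]
For $\z\in(0,\infty)^d$, write $x_j=(a_j/z_j)^{1/\gamma}$ and define $\Phi(\z)=\Phi(\z;\gamma,\bm a,\lambda)$ by
\begin{equation}\label{eq:Phi}
\Phi_k(\z)=\sum_{j=1}^d\big(z_j-g_{jk}(\z)\big),\qquad
g_{jk}(\z)=\gamma a_jx_k^{1-\gamma}\int_0^{x_j/x_k}\frac{\lambda_{jk}(u)}{u^{\gamma+1}}\dd u.
\end{equation}
Let also $\mathcal T(\z,\gamma)=(z_1^{1/\gamma},z_2/z_1,\dots,z_d/z_1)$.
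\end{Def}

The map $\mathcal T(\cdot,\gamma)$ is a diffeomorphism of $(0,\infty)^d$, and a substitution gives
\begin{equation}\label{eq:g}
g_{jk}(\z)=\int_{z_j}^\infty\lambda_{jk}(c_js^{-1/\gamma},x_k)\dd s=\gamma z_j\int_0^1\frac{\lambda_{jk}(ux_j,x_k)}{u^{\gamma+1}}\dd u.
\end{equation}
Hence the left side of \eqref{eq:system} at $\bm\Theta=\mathcal T(\z,\gamma)$ equals $-\Phi_k(\z)/(z_kx_k)$, and \eqref{eq:system} is equivalent to $\Phi(\z)=\bm0$.

\begin{Prop}[Uniqueness and stability]\label{prop:system}
Let $\mathcal B\subset(0,\infty)^d$ be a compact box, and let $(\gamma,\bm a)$ range over a compact subset of $(0,1)\times(0,\infty)^d$. There are constants $c,C$, depending only on these two sets and not on $S$, such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ is continuously differentiable. Its Jacobian $H$ is symmetric, positive semidefinite and $C$-Lipschitz on $\mathcal B$, and
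\[
\|H(\z)\|\le d\big\{1+\gamma^{-1}(\|\bm a\|_1/\min\nolimits_kz_k)^{1/\gamma}\big\}.
\]
If the support of $S$ spans $\R^d$, then $H$ is positive definite everywhere.
\item Let $\sigma(\z')$ be the least eigenvalue of $H(\z')$. For $\z,\z'\in\mathcal B$,
\begin{equation}\label{eq:stab}
\langle\Phi(\z)-\Phi(\z'),\z-\z'\rangle\ge c\,\big(\sigma(\z')+\|\z-\z'\|\big)\|\z-\z'\|^2.
\end{equation}
\item $\Phi$ has exactly one zero $\z^\star$ in $(0,\infty)^d$. It lies in $[z_-,z_+]^d$, where
\begin{equation}\label{eq:box}
z_-=a_{\min}\Big(\frac{\gamma a_{\min}}{d\|\bm a\|_1}\Big)^{\gamma/(1-\gamma)},\qquad z_+=\frac{\|\bm a\|_1}{1-\gamma},\qquad a_{\min}=\min_ja_j.
\end{equation}
\end{enumerate}
\end{Prop}

The proof is in Section \ref{sec:proofsystem}. Thus $\bm\Theta^\star:=\mathcal T(\z^\star,\gamma)$ is the only solution of \eqref{eq:system}. The convergence $\bm e_\alpha/q_1(\alpha)\to\z^\star$, which \cite{DLP} state conditionally on uniqueness, therefore always holds. From now on, $\sigma:=\sigma(\z^\star)\ge0$.

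\section{Approximated optimum problem}\label{sec:est}

We observe independent copies $(\bm X_i,Y_i)_{i\le n}$ of $(\bm X,Y)$. Let $K:[0,\infty)\to[0,1]$ be measurable and vanish outside $[0,1]$. Write $K_h=K(\|Y-y\|_E/h)$, let $K_{h,i}$ be its value at $Y_i$, and put $\pi_i=K_{h,i}/\sum_lK_{h,l}$. For $p,p'\in(0,1)$, set
\begin{align*}
\hat q_{j,h}(1-p)&=\inf\Big\{x:\sum_i\pi_i\ind\{X_{ij}>x\}\le p\Big\},\\
\hat C_{jk,h}(p,p')&=\sum_i\pi_i\ind\{X_{ij}>\hat q_{j,h}(1-p),\ X_{ik}>\hat q_{k,h}(1-p')\}\le p\wedge p'.
\end{align*}
If all the $K_{h,i}$ vanish, we put $\hat C_{jk,h}=0$.

\subsection{Empirical counterpart for $\lambda_{jk}$}

Choose positive measurable functions $t_n$ (the threshold) and $\tilde h_n$ (the bandwidth) on $(0,1]$. For $j\ne k$ and $0<u\le1$, define
\[
\hat\lambda_{jk}(u)=\frac{1}{t_n(u)}\,\hat C_{jk,\tilde h_n(u)}\big(ut_n(u),t_n(u)\big)\quad\text{if }t_n(u)<1/2,
\]
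and $\hat\lambda_{jk}(u)=0$ otherwise. Put $\hat\lambda_{jk}(u)=u\hat\lambda_{kj}(1/u)$ for $u>1$, and $\hat\lambda_{kk}=\lambda_{kk}$. By construction $0\le\hat\lambda_{jk}(u)\le u\wedge1$. Constant functions $t_n,\tilde h_n$ give the joint exceedance version of the estimator of \cite{DLP}.

\subsection{Empirical counterparts for $\gamma$ and $\bm a$}

Here we keep the estimators used in \cite{DLP}; that of $\gamma$ is due to \cite{GG}. Fix $0<\tau_J<\dots<\tau_1\le1$ with $\tau_J<1$, a bandwidth $h_n$, and a level $\alpha_n$ with $\ab:=1-\alpha_n<1/2$. Set
\[
\hat\gamma=\frac{\sum_{i\le J}\ln\{\hat q_{1,h_n}(1-\tau_i\ab)/\hat q_{1,h_n}(\alpha_n)\}}{\sum_{i\le J}\ln(1/\tau_i)},\qquad
\hat a_j=\frac{\hat q_{j,h_n}(\alpha_n)}{\hat q_{1,h_n}(\alpha_n)}.
\]

\subsection{The algorithm}

Let $\hat\Phi=\Phi(\,\cdot\,;\hat\gamma,\hat{\bm a},\hat\lambda)$ be given by \eqref{eq:Phi}, and $\hat z_\pm$ by \eqref{eq:box} at $(\hat\gamma,\hat{\bm a})$. Put
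\[
\hat{\mathcal K}=[\hat z_-/2,\,2\hat z_+]^d,\qquad
\hat\Lambda=2d\big\{1+\hat\gamma^{-1}(2\|\hat{\bm a}\|_1/\hat z_-)^{1/\hat\gamma}\big\}.
\]
With $\Pi$ the projection on $\hat{\mathcal K}$ and any starting point $\z^{(0)}\in\hat{\mathcal K}$, define
\begin{equation}\label{eq:algo}
\z^{(m+1)}=\Pi\big(\z^{(m)}-\hat\Lambda^{-1}\hat\Phi(\z^{(m)})\big),\qquad
\hat{\bm\Theta}^{(m)}=\mathcal T(\z^{(m)},\hat\gamma).
\end{equation}
This is the classical projected gradient method with an inexact gradient \cite{Polyak}; the field $\hat\Phi$ need not itself be a gradient. If $(\hat\gamma,\hat{\bm a})$ is undefined or outside $(0,1)\times(0,\infty)^d$, the estimator is given an arbitrary value.

\section{Convergence of the approximated optimum problem}\label{sec:main}

\subsection{Required assumptions}

We first name the three sources of bias. The marginal bias is
\[
A_n=\max_j\sup_{\tau_J/2\le s\le2}\Big|\ln\frac{s^\gamma q_j(1-s\ab)}{a_jq_1(\alpha_n)}\Big|,
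\]
with $A_n=\infty$ unless these quantiles are positive. The oscillation in the covariate is, for $0<t<1$,
\[
\omega_i(h,t)=\frac1t\operatorname*{ess\,sup}_{s\le h}\ \sup\Big|\p\big(X_j>x_j,\,j\in I\ \big|\ \|Y-y\|_E=s\big)-\p_y(X_j>x_j,\,j\in I)\Big|,
\]
where the inner supremum is over $|I|\le i$ and $x_j\ge q_j(1-t)$. The dependence bias is
\[
b(h,t)=\frac1t\max_{j\ne k}\sup_{p,p'\le t}|\overline C_{jk}(p,p')-\lambda_{jk}(p,p')|+\omega_2(h,t),
\]
with the convention $b(h,t)=1$ for $t\ge1$. Finally, let $N(h)=n(\E K_h)^2/\E K_h^2$, let $\delta_n=\sqrt{N(h_n)\ab}$, and put
\begin{equation}\label{eq:eps}
\eps_n=\frac1{\delta_n}+A_n+\omega_1(h_n,2\ab)+\int_0^1\min\bigg\{u,\ \sqrt{\frac{u}{N(\tilde h_n(u))\,t_n(u)}}+b\big(\tilde h_n(u),2t_n(u)\big)\bigg\}\frac{\mathrm du}{u^{\gamma+1}}.
\end{equation}

The first class of assumptions is all that the error bound needs.
\begin{enumerate}[label=(I.\arabic*)]
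\item There is $c_K>0$ such that $\E K_h\ge c_K\psi(h)$ for all the bandwidths in use.
\item $\eps_n\to0$.
\end{enumerate}
Under (I.1), $c_Kn\psi(h)\le n\E K_h\le N(h)\le n\psi(h)$, so that $\delta_n\asymp\sqrt{n\ab\psi(h_n)}$.

The second class is used for the limit law.
\begin{enumerate}[label=(II.\arabic*)]
\item $\ab\to0$, $\delta_n\to\infty$, $\tilde h_n\equiv h_n$, and $t_n(u)=\ab u^\kappa$ for a fixed $\kappa<1-2\gamma$.
\item For every $T>0$, $\omega_4(h_n,T\ab)\to0$ and
\[
\delta_n\Big(A_n+b(h_n,T\ab)+\int_0^1\min\{u,b(h_n,2t_n(u))\}\frac{\mathrm du}{u^{\gamma+1}}\Big)\to0.
\]
\end{enumerate}
The choice $\kappa=-1$ satisfies (II.1) for every $\gamma$. Class II implies $\eps_n=O(1/\delta_n)$, because the square root in \eqref{eq:eps} is then $u^{(1-\kappa)/2}/\delta_n$.

The third class defines the model for the minimax theory. Fix the law of $Y$ and constants $0<\gamma_0\le\gamma_1<1$, $\rho,\mu>0$, $M>1$ and $\sigma_0\ge0$. Let $\Omega$ be an increasing homeomorphism of $[0,\infty)$. It may depend on $n$, provided that $n\psi(\Omega^{-1}(r))\to\infty$ for each $r>0$. We denote by $\mathcal P(\sigma_0)$ the set of conditional laws that satisfy Definition \ref{def:model} and the following conditions.
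\begin{enumerate}[label=(III.\arabic*)]
\item $\gamma_0\le\gamma\le\gamma_1$, $M^{-1}\le a_j\le M$ and $\sigma\ge\sigma_0$.
\item For some $q_0>0$, $|\ln\{p^\gamma q_j(1-p)/(a_jq_0)\}|\le Mp^\rho$ for all $j$ and $p\le1/M$.
\item $|\overline C_{jk}(p,p')-\lambda_{jk}(p,p')|\le M(p\vee p')^{1+\mu}$ for $j\ne k$ and $p,p'\le1$.
\item $\omega_2(h,t)\le\Omega(h)$ whenever $\Omega(h)\le1$ and $1/n\le t<1$.
\end{enumerate}

\subsection{Main results}

\begin{Th}[Convergence of the approximated optimum]\label{th:main}
Assume the model of Definition \ref{def:model} and class I.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ such that, for every sequence $m_n\ge1$,
\begin{equation}\label{eq:main}
\big\|\hat{\bm\Theta}^{(m_n)}-\bm\Theta^\star\big\|_1=O_\p\Big(\frac{\eps_n}{\sigma+\sqrt{\eps_n}}+\frac{e^{-c\sigma m_n}}{m_n}\Big).
\end{equation}
The law of $(\bm X,Y)$ may depend on $n$, as long as $(\gamma,\bm a)$ stays in a compact subset of $(0,1)\times(0,\infty)^d$.
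\item Let the law be fixed, with $\sigma>0$. If class II holds and $m_n/\ln\delta_n\to\infty$, then
\[
\delta_n\big(\hat{\bm\Theta}^{(m_n)}-\bm\Theta^\star\big)\xrightarrow{d}\bm Z^\Theta,
\]
where $\bm Z^\Theta$ is the centred Gaussian vector defined in \eqref{eq:limit} below.
\end{enumerate}
\end{Th}

To describe the limit, let $(W_{jk})_{j,k\le d}$ be jointly Gaussian, centred, continuous processes with
\[
\E\,W_{jk}(x,x')W_{il}(s,s')=\int\min(xw_j,x'w_k,sw_i,s'w_l)\,S(\mathrm d\bm w),
\]
and let $W_j(x)=W_{jj}(x,x)$. Put
\[
Z^\gamma=\gamma\,\frac{\sum_i\{W_1(\tau_i)/\tau_i-W_1(1)\}}{\sum_i\ln(1/\tau_i)},\qquad Z^a_j=\gamma a_j\{W_j(1)-W_1(1)\}.
\]
By concavity and homogeneity, $\lambda_{jk}$ is differentiable at $(u,1)$ for all but countably many $u$. For such $u\le1$, put
\begin{equation}\label{eq:Zjk}
Z_{jk}(u)=u^{-\kappa}\big\{W_{jk}(u^{1+\kappa},u^\kappa)-\partial_1\lambda_{jk}(u,1)W_j(u^{1+\kappa})-\partial_2\lambda_{jk}(u,1)W_k(u^\kappa)\big\},
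\end{equation}
and let $Z_{jk}(u)=uZ_{kj}(1/u)$ for $u>1$. With all coefficients evaluated at $\z^\star$,
\begin{equation}\label{eq:limit}
\begin{aligned}
Z^\Phi_k&=\partial_\gamma\Phi_k\,Z^\gamma+\sum_j\partial_{a_j}\Phi_k\,Z^a_j-\gamma x_k^{1-\gamma}\sum_{j\ne k}a_j\int_0^{x_j/x_k}\frac{Z_{jk}(u)}{u^{\gamma+1}}\dd u,\\
\bm Z^\Theta&=D\mathcal T(\z^\star,\gamma)\big(-H(\z^\star)^{-1}\bm Z^\Phi,\ Z^\gamma\big).
\end{aligned}
\end{equation}
For example, under asymptotic independence with $c_k=1$, the limiting variance for $\beta_k$, $k\ge2$, is $2\gamma^2/(1-\gamma)^2$.

We turn to optimality. For $\zeta>0$ and $0<u\le1$, define
\[
r_\zeta(u)=\min\big\{r>0:\ n\psi(\Omega^{-1}(r))\,r^{2+1/\zeta}\ge u\big\}.
\]
The minimum exists because $\psi$ is right-continuous, and $r_\zeta(u)\le r_\zeta(1)\to0$. Set
\begin{gather*}
\overline R_n=r_\rho(1)+\int_0^1\frac{u\wedge r_\mu(u)}{u^{\gamma_1+1}}\dd u,\qquad
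\underline R_n=r_\rho(1)+\sup_{0<u\le1}\frac{u\wedge r_\mu(u)}{u^{\gamma_1}},\\
R^\circ_n=\sup\{u^{1-\gamma_1}:\ 0<u\le1,\ u\le r_\mu(u)\}.
\end{gather*}
The integrand is at most $\min(u^{1-\gamma_1},\underline R_n)/u$. Hence $\overline R_n\le C\underline R_n\ln(1/\underline R_n)$ for large $n$, whatever the law of $Y$.

We say that $R_n$ is a \emph{lower rate} on $\mathcal P$ if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde{\bm\Theta}}\ \sup_{\mathcal P}\ \p\big(\|\tilde{\bm\Theta}-\bm\Theta^\star\|_1\ge cR_n\big)>0,
\]
the infimum being over all estimators. It is the \emph{minimax rate} if, in addition, some estimator has error $O_\p(R_n)$ uniformly over $\mathcal P$.

\begin{Th}[Minimax bounds]\label{th:minimax}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Take $K=\ind_{[0,1]}$ and
\[
\ab=r_\rho(1)^{1/\rho},\quad h_n=\Omega^{-1}(r_\rho(1)),\quad t_n(u)=r_\mu(u)^{1/\mu},\quad\tilde h_n(u)=\Omega^{-1}(r_\mu(u)).
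\]
If $\sigma_0>0$ and $m_n/\ln n\to\infty$, the error of $\hat{\bm\Theta}^{(m_n)}$ is $O_\p(\overline R_n)$ uniformly over $\mathcal P(\sigma_0)$. If $m_n\ge n^{1/4}$, it is $O_\p(\overline R_n^{1/2})$ uniformly over $\mathcal P(0)$.
\item If $M\ge(2d)^{1\vee\mu}$ and $\sigma_0$ is small enough in terms of $d$ and $\gamma_1$, then $\underline R_n$ is a lower rate on $\mathcal P(\sigma_0)$.
\item If $M\ge(2d)^{1\vee\mu}$ and $d\ge3$, then $(R_n^\circ)^{1/2}$ is a lower rate on $\mathcal P(0)$.
\end{enumerate}
\end{Th}

\begin{cor}[Exact rates]\label{cor:rates}
Let $\Omega(h)=h^\beta$ with $\beta>0$, and let $M$ and $\sigma_0>0$ be as in Theorem \ref{th:minimax}(ii).
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\psi(h)\asymp h^D$ as $h\to0$, with $D\ge0$. Put
\[
s_\zeta=\frac1{2+1/\zeta+D/\beta},\qquad s_\circ=\frac{1-\gamma_1}{1+1/\mu+D/\beta},\qquad s=\min(s_\rho,s_\mu,s_\circ).
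\]
If $\gamma_1\ne s_\mu$, the minimax rate on $\mathcal P(\sigma_0)$ is $n^{-s}$. If $\gamma_1=s_\mu$, this holds up to a factor $\ln n$. If $d\ge3$, $\gamma_1>s_\mu$ and $s_\circ\le s_\rho$, the minimax rate on $\mathcal P(0)$ is $n^{-s/2}$.
\item Suppose that $-\ln\psi(h)\asymp h^{-D}$ as $h\to0$, with $D>0$. The minimax rate on $\mathcal P(\sigma_0)$ is $(\ln n)^{-(1-\gamma_1)\beta/D}$. If $d\ge3$, the minimax rate on $\mathcal P(0)$ is its square root.
\end{enumerate}
\end{cor}

The case $D=0$ covers the setting of \cite{BDM}, where there is no covariate. There, $s_\rho$ and $s_\mu$ are the classical exponents for the tail index \cite{HW} and for the tail dependence function \cite{DH}. The third exponent $s_\circ$ is smaller than $s_\mu$ exactly when $\gamma_1>s_\mu$, a threshold below $1/2$. So MEEs can be strictly harder to estimate than both of these objects. The tuning in Theorem \ref{th:minimax}(i) does not involve $\gamma_1$.

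Theorem \ref{th:minimax} and Corollary \ref{cor:rates} are proved in Section \ref{sec:proofminimax}. Theorem \ref{th:main} follows from Proposition \ref{prop:system} and the next result, which is proved in Section \ref{sec:proof}.

\begin{Prop}[Convergence of the approximated field]\label{prop:field}
Let $\mathcal B\subset(0,\infty)^d$ be a compact box.
\begin{enumerate}[label=(\roman*)]
\item In the setting of Theorem \ref{th:main}(i), $|\hat\gamma-\gamma|+\|\hat{\bm a}-\bm a\|+\sup_{\mathcal B}\|\hat\Phi-\Phi\|=O_\p(\eps_n)$.
\item In the setting of Theorem \ref{th:main}(ii), $\delta_n(\hat\Phi(\z^\star),\hat\gamma-\gamma)\xrightarrow{d}(\bm Z^\Phi,Z^\gamma)$, and the Lipschitz constant of $\hat\Phi-\Phi$ on $\mathcal B$ is $o_\p(1)$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) By Propositions \ref{prop:system} and \ref{prop:field}(i), there is a fixed compact box $\mathcal B$ such that, with probability tending to one,
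\[
\z^\star\in\hat{\mathcal K}\subset\mathcal B,\qquad1\vee\sup_{\hat{\mathcal K}}\|H\|\le\hat\Lambda\le C.
\]
We work on this event and write $\epsilon=\sup_{\mathcal B}\|\hat\Phi-\Phi\|$.

For $\z\in\hat{\mathcal K}$ and $\bm v=\z-\z^\star$, we have $\Phi(\z)=\overline H\bm v$ with $\overline H=\int_0^1H(\z^\star+s\bm v)\dd s$. The symmetric matrix $\overline H/\hat\Lambda$ has its spectrum in $[0,1]$. Therefore \eqref{eq:stab} gives
\[
\|\bm v-\hat\Lambda^{-1}\Phi(\z)\|^2\le\|\bm v\|^2-\hat\Lambda^{-1}\langle\Phi(\z),\bm v\rangle\le\|\bm v\|^2\{1-2c(\sigma+\|\bm v\|)\}.
\]
The projection is nonexpansive and fixes $\z^\star$. So $D_m=\|\z^{(m)}-\z^\star\|$ satisfies
\[
D_{m+1}\le f(D_m)+\epsilon,\qquad f(x)=x-c(\sigma+x)x.
\]
Since $\sigma$ is bounded, we may decrease $c$ so that $f$ is increasing on $[0,\operatorname{diam}\mathcal B]$.

Let $\overline D\ge0$ solve $c(\sigma+\overline D)\overline D=\epsilon$, and put $E_m=(D_m-\overline D)_+$. If $\overline D\ge\operatorname{diam}\mathcal B$, all the $E_m$ vanish. Otherwise
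\[
D_{m+1}\le f(\overline D+E_m)+\epsilon\le\overline D+f(E_m).
\]
In both cases $E_{m+1}\le E_m(1-c\sigma-cE_m)$. This implies $E_m\le1/(cm)$ and $E_{m+1}\le e^{-c\sigma}E_m$. Use the first bound up to time $\lceil m/2\rceil$ and the second afterwards. As $\overline D\le\min\{\epsilon/(c\sigma),\sqrt{\epsilon/c}\}$, we obtain
\begin{equation}\label{eq:allm}
D_m\le C\Big(\frac{\epsilon}{\sigma+\sqrt\epsilon}+\frac{e^{-c\sigma m/2}}m\Big)\qquad\text{for all }m\ge1,
\end{equation}
with $0/0=0$. Now $\epsilon$ and $\hat\gamma-\gamma$ are $O_\p(\eps_n)$, and $\mathcal T$ is locally Lipschitz. This proves \eqref{eq:main}.

(ii) Fix a ball $\mathcal U$ centred at $\z^\star$, so small that the eigenvalues of $H$ are at least $\sigma/2$ on $\mathcal U$ and that $\mathcal U$ is interior to $\hat{\mathcal K}$ with probability tending to one. By Proposition \ref{prop:field}(ii), with probability tending to one, $\z\mapsto\z-\hat\Phi(\z)/\hat\Lambda$ is Lipschitz on $\mathcal U$ with constant $1-\sigma/(4\hat\Lambda)$.

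By \eqref{eq:allm}, $\sup_{m\ge m_n/2}D_m=O_\p(1/\delta_n)$. So, with probability tending to one, these iterates lie in $\mathcal U$ and the projection is inactive. Their successive differences then decrease geometrically, and
\[
\hat\Phi(\z^{(m_n)})=\hat\Lambda\big(\z^{(m_n)}-\z^{(m_n+1)}\big)=o_\p(1/\delta_n).
\]
On the other hand, Proposition \ref{prop:field}(ii) and the differentiability of $\Phi$ give
\[
\hat\Phi(\z^{(m_n)})=\hat\Phi(\z^\star)+H(\z^\star)(\z^{(m_n)}-\z^\star)+o_\p(1/\delta_n).
\]
Hence $\delta_n(\z^{(m_n)}-\z^\star,\hat\gamma-\gamma)$ converges in law to $(-H(\z^\star)^{-1}\bm Z^\Phi,Z^\gamma)$. The delta method completes the proof.
\end{proof}

\subsection{Discussion of the hypotheses}\label{sec:discussion}

\begin{itemize}
\item \emph{Conditions that are no longer needed.} Besides the assumptions on the optimum and on the algorithm, we drop the differentiability of the copula and the integrability condition (II.1) of \cite{DLP}. Their kernel conditions imply our (I.1) for small bandwidths. Consistency needs no second order condition either. Indeed, for a fixed law and the tuning $t_n\equiv\ab\to0$, $\tilde h_n\equiv h_n$, dominated convergence gives (I.2) as soon as $n\ab\psi(h_n)\to\infty$ and $\omega_2(h_n,2\ab)\to0$.

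\item \emph{Size of the biases.} Second order regular variation with negative second order indices, as in \cite{DLP}, bounds $A_n$ by a multiple of the largest auxiliary function in absolute value. Their condition (6) is our (III.3), and their condition (II.3) gives $\omega_2(h,t)=O(h^\beta/t)$. Letting $\Omega$ depend on $n$, as in $\Omega(h)=Ch^\beta\ln n$, leaves room for a tail index that varies with the covariate.

\item \emph{The rate printed in \cite{DLP}.} The tail dependence function enters that rate only through the bias $(k_n/n)^\mu$, where $k_n/n$ is the threshold and $k_n$ is any intermediate sequence. There is no matching stochastic term. The reason is that the last lemma of their Section 7 transfers a bound on the empirical copula to the tail dependence estimator without the factor $n/k_n$ in its definition. For $D=0$ and $\rho>\mu$, the printed rate would beat $n^{-s_\mu}$ by a power of $n$. Theorem \ref{th:minimax}(ii) shows that no estimator does so uniformly over $\mathcal P(\sigma_0)$. The integral in \eqref{eq:eps} supplies the missing term.

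\item \emph{Range of the Gaussian limit.} Without a covariate and under class III, class II allows every speed $\delta_n=n^{s'}$ with $0<s'<s$, where $s$ is computed with $D=0$ and $\gamma_1=\gamma$. To see this, take $\ab=n^{2s'-1}$, choose $s''\in(s',s)$, and put $\nu=s''/\{\mu(1-2s'')\}<1$. Since $s''<s_\circ$, we have $\nu(1-\kappa\mu)<1-\gamma$ for $\kappa$ close to $1-2\gamma$. The inequality $u\wedge b\le u^{1-\nu}b^\nu$ then shows that the bracket in (II.2) is $O(\ab^{\,\rho}+\ab^{\,\mu\nu})=o(n^{-s'})$.

\item \emph{The condition $\sigma>0$.} By Proposition \ref{prop:system}(i), it holds unless $S$ is carried by a hyperplane through the origin. It thus covers asymptotic independence and all models with a spectral density. It fails for comonotonic risks, where $H(\z^\star)$ has rank one.

\item \emph{Other algorithms.} By \eqref{eq:stab} and Proposition \ref{prop:field}(i), any $\hat\z\in\hat{\mathcal K}$ with $\hat\Phi(\hat\z)=O_\p(\eps_n)$ is within $O_\p(\eps_n/(\sigma+\sqrt{\eps_n}))$ of $\z^\star$. This applies to a minimizer over $\hat{\mathcal K}$ of the plug-in least squares loss associated with \eqref{eq:system}, and to any BFGS output in $\hat{\mathcal K}$ with such a residual.
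\end{itemize}

\section{Proof of Proposition \ref{prop:field}}\label{sec:proof}

Fix a bandwidth $h$ and write $N=N(h)$. The local law $P_h=\E[K_h\ind\{\bm X\in\cdot\}]/\E K_h$ has continuous marginal survival functions $\overline F^h_j$. Denote its bivariate survival copulas by $\overline C^h_{jk}$. For $p\le t<1$ we have $|\overline F^h_j(q_j(1-p))-p|\le t\omega_1(h,t)$. Since copulas are $1$-Lipschitz in each argument,
\begin{equation}\label{eq:bias}
|\overline C^h_{jk}(p,p')-\lambda_{jk}(p,p')|\le3t\,b(h,t),\qquad p,p'\le t.
\end{equation}
Put
\[
V_{ij}=\overline F^h_j(X_{ij}),\qquad\Gamma_{jk}(p,p')=\sum_i\pi_i\ind\{V_{ij}\le p,V_{ik}\le p'\},\qquad\Gamma_j(p)=\Gamma_{jj}(p,p).
\]
Let $\overline K=\sum_iK_{h,i}/(n\E K_h)$ and $\mathcal E=\{\overline K\ge1/2\}$. Then $\operatorname{Var}\overline K\le1/N$, so $\p(\mathcal E^c)\le4/N$. On $\mathcal E$ we have $\pi_{\max}:=\max_i\pi_i\le C/N$. With $\mathbb G_n$ the empirical process of the sample,
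\begin{equation}\label{eq:decomp}
\overline K\,(\Gamma_{jk}-\overline C^h_{jk})(p,p')=\frac{\mathbb G_n(K_h\ind\{V_j\le p,V_k\le p'\})}{\sqrt n\,\E K_h}-\overline C^h_{jk}(p,p')(\overline K-1).
\end{equation}
For a pointwise measurable VC-subgraph class with envelope $F$, the $L^2$ norm of $\sup|\mathbb G_n|$ is at most $C\|F\|_{L^2}$, where $C$ depends only on the VC index \cite[Theorems 2.6.7 and 2.14.1]{VW}. The envelope $K_h\ind\{V_j\le p\}$ has second moment at most $p\,\E K_h$. Hence
\begin{equation}\label{eq:max}
\Big\|\ind_{\mathcal E}\sup_{s\le p,\ s'\le1}|\Gamma_{jk}-\overline C^h_{jk}|(s,s')\Big\|_{L^2}\le C\sqrt{p/N}.
\end{equation}

Let $Q_j(p)=\overline F^h_j(\hat q_{j,h}(1-p))$. Almost surely, for each $j$, the $V_{ij}$ with positive weight are distinct. So, on $\mathcal E$,
\begin{equation}\label{eq:ranks}
|\Gamma_j(Q_j(p))-p|\le\pi_{\max},\qquad|\hat C_{jk,h}(p,p')-\Gamma_{jk}(Q_j(p),Q_k(p'))|\le2\pi_{\max}.
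\end{equation}
For $1/N\le p<1/2$, put $\xi_j(p)=\pi_{\max}+\sup_{s\le2p}|\Gamma_j(s)-s|$. Then
\begin{equation}\label{eq:xi}
\|\ind_{\mathcal E}\xi_j(p)\|_{L^2}\le C\sqrt{p/N},\qquad|Q_j(p)-p|\wedge p\le\xi_j(p)\ \text{ on }\mathcal E.
\end{equation}
The first bound follows from \eqref{eq:max}. The second follows directly from \eqref{eq:ranks} if $Q_j(p)\le2p$. Otherwise $\Gamma_j(2p)\le p+\pi_{\max}$, and so $\xi_j(p)\ge p$.

\begin{lem}\label{lem:lambda}
For $j\ne k$ and $0<p\le t<1/2$,
\[
\|\hat C_{jk,h}(p,t)-\lambda_{jk}(p,t)\|_{L^2}\le C\min\big\{p,\ \sqrt{p/N}+t\,b(h,2t)\big\}.
\]
\end{lem}

\begin{proof}
Both quantities lie in $[0,p]$. This settles the case $p\le1/N$, and shows that $\mathcal E^c$ contributes at most $2p/\sqrt N$. Let $p>1/N$ and work on $\mathcal E$. By \eqref{eq:ranks},
\[
|\hat C_{jk,h}(p,t)-\Gamma_{jk}(p,Q_k(t))|\le2\pi_{\max}+|\Gamma_j(Q_j(p))-\Gamma_j(p)|\le3\xi_j(p).
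\]
By \eqref{eq:max}, replacing $\Gamma_{jk}$ with $\overline C^h_{jk}$ costs $C\sqrt{p/N}$ in $L^2$. Finally,
\[
|\overline C^h_{jk}(p,Q_k(t))-\lambda_{jk}(p,t)|\le6t\,b(h,2t)+p\,\xi_k(t)/t.
\]
If $Q_k(t)\le2t$, this follows from \eqref{eq:bias}, \eqref{eq:hom} and \eqref{eq:xi}. Otherwise $\xi_k(t)\ge t$, while the left side is at most $p$. The last term has $L^2$ norm at most $Cp/\sqrt{Nt}\le C\sqrt{p/N}$.
\end{proof}

\begin{lem}\label{lem:quant}
Under class I, with $h=h_n$ and $\tau\in[\tau_J,1]$, we have $Q_j(\tau\ab)/\ab=\tau+O_\p(1/\delta_n)$ and
\[
\ln\frac{\hat q_{j,h_n}(1-\tau\ab)}{a_jq_1(\alpha_n)}=-\gamma\ln\frac{Q_j(\tau\ab)}{\ab}+O_\p\big(A_n+\omega_1(h_n,2\ab)\big).
\]
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:xi}. Abbreviate the quantities in the statement to $\hat q$, $Q$ and $\omega_1$. If $\hat q<q_j(1-2\ab)$, then $Q\ge2\ab(1-\omega_1)$, an event whose probability tends to zero. Otherwise $\tilde Q=\overline F_j(\hat q)$ satisfies $|\tilde Q-Q|\le2\ab\omega_1$. Moreover $q_j(1-\tilde Q)\le\hat q\le q_j(1-p)$ for every $p<\tilde Q$. With probability tending to one, $\tilde Q/\ab\in(\tau_J/2,2)$, and then
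\[
\big|\ln\{\hat q/(a_jq_1(\alpha_n))\}+\gamma\ln(\tilde Q/\ab)\big|\le A_n.\qedhere
\]
\end{proof}

We shall also use the following elementary fact.
\begin{itemize}
\item[$(*)$] Let $\gamma'\le1$ and let $f$ be measurable. On a compact rectangle in $(0,T]\times(0,\gamma')$, the function $(x,\gamma)\mapsto\int_0^xu^{-\gamma-1}f(u)\dd u$ is bounded and Lipschitz, with constants at most $C\sup_{u\le T}u^{-\gamma'}|f(u)|$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:field}(i)]
Lemma \ref{lem:quant} gives the claim for $\hat\gamma$ and $\hat{\bm a}$. Since $0\le\hat\lambda_{jk}(u)\le u$, fact $(*)$ with $\gamma'=1$ shows that
\[
\sup_{\mathcal B}\|\hat\Phi-\Phi(\,\cdot\,;\gamma,\bm a,\hat\lambda)\|=O_\p(\eps_n).
\]
The ratios $x_j/x_k$ are bounded on $\mathcal B$. Substituting $1/u$ for $u$ where $u>1$, we get
\[
\sup_{\mathcal B}\|\Phi(\,\cdot\,;\gamma,\bm a,\hat\lambda)-\Phi\|\le C\sum_{j\ne k}\int_0^1|\hat\lambda_{jk}(u)-\lambda_{jk}(u)|\frac{\mathrm du}{u^{\gamma+1}}.
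\]
Apply Lemma \ref{lem:lambda} with $h=\tilde h_n(u)$, $t=t_n(u)$ and $p=ut$ when $t_n(u)<1/2$, and use the bound $u$ otherwise. By Fubini's theorem, the right side has expectation at most $C\eps_n$. All constants are uniform for $(\gamma,\bm a)$ in a compact set, so the law may depend on $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:field}(ii)]
\emph{Step 1: the tail empirical process.} Take $h=h_n$ and define, for all $j,k$,
\[
W^n_{jk}(x,x')=\frac{\delta_n}{\ab}(\Gamma_{jk}-\overline C^h_{jk})(\ab x,\ab x'),\qquad W^n_j(x)=W^n_{jj}(x,x).
\]
By \eqref{eq:decomp}, uniformly on $[0,T]^2$, $\overline KW^n_{jk}$ equals $O_\p(\sqrt{\ab})$ plus the empirical process indexed by
\[
K_h\ind\{V_j\le\ab x,\ V_k\le\ab x'\}\big/\sqrt{\ab\E K_h^2}.
\]
These classes have a bounded VC index. Since $\E K_h^2\ge c_K\E K_h$, their envelopes have bounded second moments and supremum $O(\sqrt n/\delta_n)=o(\sqrt n)$. For the same reason, the squared $L^2$ distance between two of the functions is at most a constant times the distance between their indices. Under these conditions, convergence of the covariances implies weak convergence in the supremum norm \cite[Theorem 2.11.22]{VW}.

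To check the covariances, let $|I|\le4$, $x_j>0$ and $\epsilon>0$ small. By (II.2), for large $n$ the event $\{V_j\le\ab x_j,\,j\in I\}$ lies between the two events $\{X_j>q_j(1-\ab(x_j\mp\epsilon)),\,j\in I\}$. As $K_h$ is a function of $\|Y-y\|_E$, the condition on $\omega_4$ and $(\mathcal H2)$ yield
\[
\frac{\E[K_h^2\ind\{V_j\le\ab x_j,\,j\in I\}]}{\ab\E K_h^2}\longrightarrow\int\min_{j\in I}(x_jw_j)\dd S.
\]
The means of the functions are $O(\sqrt{\ab})$. Thus $(W^n_{jk})$ converges weakly to $(W_{jk})$ on compact sets, jointly in $j,k$.

\emph{Step 2: expansions.} By \eqref{eq:xi} and monotonicity, $Q_j(\ab x)/\ab\le2T$ for all $x\le T$, with probability tending to one. So Step 1, \eqref{eq:ranks}, \eqref{eq:bias} and (II.2) give, uniformly for $x,x'$ in compact subsets of $(0,\infty)$,
\begin{align*}
Q_j(\ab x)/\ab&=x-W^n_j(x)/\delta_n+o_\p(1/\delta_n),\\
\hat C_{jk,h}(\ab x,\ab x')/\ab&=\lambda_{jk}\big(Q_j(\ab x)/\ab,\,Q_k(\ab x')/\ab\big)+W^n_{jk}(x,x')/\delta_n+o_\p(1/\delta_n).
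\end{align*}
By the first line and Lemma \ref{lem:quant}, $\delta_n(\hat\gamma-\gamma)$ and $\delta_n(\hat a_j-a_j)$ are given, up to $o_\p(1)$, by the formulas for $Z^\gamma$ and $Z^a_j$ with $W^n$ in place of $W$.

Let $Z^n_{jk}$ be \eqref{eq:Zjk} with $W^n$ in place of $W$, and let $\Delta_n=\delta_n(\hat\lambda_{jk}-\lambda_{jk})-Z^n_{jk}$. Fix $\epsilon\in(0,1)$ and take $(x,x')=(u^{1+\kappa},u^\kappa)$. As $\lambda_{jk}$ is Lipschitz,
\begin{equation}\label{eq:unif}
\sup_{[\epsilon,1]}\delta_n|\hat\lambda_{jk}-\lambda_{jk}|+\sup_{[\epsilon,1]}|\Delta_n|=O_\p(1).
\end{equation}
Also $\Delta_n(u)=o_\p(1)$ at each point of differentiability. By dominated convergence, $\E\int_\epsilon^1(|\Delta_n|\wedge L)\dd u\to0$ for every $L$. Together with \eqref{eq:unif}, this gives $\int_\epsilon^1|\Delta_n|\dd u=o_\p(1)$.

\emph{Step 3: the neighbourhood of zero.} Lemma \ref{lem:lambda} and (II.2) give
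\[
\limsup_n\E\int_0^\epsilon\delta_n|\hat\lambda_{jk}-\lambda_{jk}|\frac{\mathrm du}{u^{\gamma+1}}\le C\epsilon^{(1-\kappa)/2-\gamma},
\]
and the exponent is positive. By Euler's identity, $0\le\partial_2\lambda_{jk}(u,1)\le u$. Hence $\E|Z_{jk}(u)|\le3u^{(1-\kappa)/2}$, and the same bound holds for $Z_{jk}$. Letting $n\to\infty$ and then $\epsilon\to0$, we conclude that the integrals of $\delta_n(\hat\lambda_{jk}-\lambda_{jk})u^{-\gamma-1}$ over $(0,x_j/x_k)$ converge in law to those in \eqref{eq:limit}, jointly with $\delta_n(\hat\gamma-\gamma,\hat{\bm a}-\bm a)$.

\emph{Step 4: conclusion.} Fix $\gamma'\in(\gamma,1)$. From \eqref{eq:unif} and $|\hat\lambda_{jk}-\lambda_{jk}|(u)\le u$ we get
\[
\sup_{u\le T}u^{-\gamma'}|\hat\lambda_{jk}-\lambda_{jk}|(u)=o_\p(1).
\]
By $(*)$, the difference $\Phi(\,\cdot\,;\cdot,\cdot,\hat\lambda)-\Phi(\,\cdot\,;\cdot,\cdot,\lambda)$ has Lipschitz constant $o_\p(1)$ on the product of any compact box with a small neighbourhood of $(\gamma,\bm a)$. Moreover $\Phi(\,\cdot\,;\cdot,\cdot,\lambda)$ is continuously differentiable in its three arguments. The claim on the Lipschitz constant of $\hat\Phi-\Phi$ follows, and so does the expansion
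\[
\hat\Phi(\z^\star)=\Phi(\z^\star;\gamma,\bm a,\hat\lambda)+\partial_\gamma\Phi\,(\hat\gamma-\gamma)+\sum_j\partial_{a_j}\Phi\,(\hat a_j-a_j)+o_\p(1/\delta_n).
\]
Since $\Phi(\z^\star)=\bm0$ and $\Phi$ is affine in $\lambda$, Step 3 gives the stated limit.
\end{proof}

\section{Auxiliary proofs}\label{sec:aux}

\subsection{Proof of Proposition \ref{prop:system}}\label{sec:proofsystem}

Write $\theta=1/\gamma$. From \eqref{eq:Phi} and $\lambda_{jk}(u)\le u\wedge1$, with equality for $j=k$,
\begin{equation}\label{eq:gbounds}
\frac{\gamma a_k}{1-\gamma}\Big(\frac{a_k}{z_k}\Big)^{\theta-1}\le\sum_jg_{jk}(\z)\le\frac{\|\bm a\|_1}{1-\gamma}\Big(\frac{a_k}{z_k}\Big)^{\theta-1}.
\end{equation}

\emph{Proof of (i).} As $\lambda_{jk}$ is continuous, \eqref{eq:Phi} shows that $g_{jk}$ is continuously differentiable and homogeneous of degree $1-\theta$. We have $-\partial_kg_{kk}=(\theta-1)g_{kk}/z_k=x_k$. For $j\ne k$, \eqref{eq:g} and Euler's identity give
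\[
-\partial_jg_{jk}=\lambda_{jk}(x_j,x_k),\qquad-z_k\partial_kg_{jk}=(\theta-1)g_{jk}-z_j\lambda_{jk}(x_j,x_k).
\]
So $H$ is symmetric, and it is Lipschitz on $\mathcal B$ uniformly in $S$.

For a direction $\bm w$, put $B_j=x_jw_j$ and $B_*=\max_jB_j$. Splitting the integral at $u=B_k/B_j$ when $B_j>B_k$, one finds
\[
(1-\gamma)\int_0^1\frac{uB_j\wedge B_k}{u^{\gamma+1}}\dd u-B_j\wedge B_k=\theta B_k^{1-\gamma}(B_j^\gamma-B_k^\gamma)_+.
\]
With the second form in \eqref{eq:g}, this yields
\begin{equation}\label{eq:H}
\begin{aligned}
\bm v^\top H(\z)\bm v&=\Big(\sum_jv_j\Big)^2+\int\mathcal Q_{\z,\bm w}(\bm v)\,S(\mathrm d\bm w),\\
\mathcal Q_{\z,\bm w}(\bm v)&=\int_0^{B_*}\Big(\sum_jv_j\ind\{B_j>r\}\Big)^2\dd r+\theta\sum_{j,k}\frac{z_j}{z_k}\,v_k^2B_k^{1-\gamma}(B_j^\gamma-B_k^\gamma)_+.
\end{aligned}
\end{equation}
Thus $H$ is positive semidefinite, and its norm is at most its trace. By \eqref{eq:gbounds},
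\[
H_{kk}\le1+(\theta-1)\sum_jg_{jk}/z_k\le1+\theta(\|\bm a\|_1/z_k)^\theta,
\]
which is the stated bound.

Apply the Cauchy--Schwarz inequality to the first term of $\mathcal Q$. In the second, keep only an index $j$ with $B_j=B_*$, and use $\theta(t^\gamma-1)\ge\ln t\ge1-1/t$. For $\z\in\mathcal B$, we get
\begin{equation}\label{eq:Q}
\mathcal Q_{\z,\bm w}(\bm v)\ge\frac1{B_*}\Big(\sum_jv_jB_j\Big)^2+c\sum_jv_j^2B_j\Big(1-\frac{B_j}{B_*}\Big).
\end{equation}
In particular, if $\bm v^\top H\bm v=0$, then $(v_jx_j)_j$ is orthogonal to the support of $S$. This proves (i).

\emph{Proof of (ii).} Let $\bm v=\z-\z'\ne\bm0$ and $\z_s=\z'+s\bm v$. The left side of \eqref{eq:stab} is $G=\int_0^1\bm v^\top H(\z_s)\bm v\dd s$. We first show that
\begin{equation}\label{eq:cubic}
G\ge c\|\bm v\|^3.
\end{equation}
Choose $k$ with $|v_k|$ maximal. As \eqref{eq:cubic} is symmetric in $\z$ and $\z'$, we may assume $v_k>0$. Fix $\bm w$ with $w_k>0$, and evaluate the $B_j$ at $\z_s$. For each $j$ with $v_j<0<w_j$,
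\[
\frac{\mathrm d}{\mathrm ds}\ln\frac{B_j}{B_k}=\theta\Big(\frac{v_k}{z_{s,k}}-\frac{v_j}{z_{s,j}}\Big)\ge c_1v_k.
\]
So $|\ln(B_j/B_k)|\ge c_1v_k/(4d)$ outside a set of values of $s$ of measure at most $1/(2d)$. Since $v_k$ is bounded, there is a subset of $[0,1]$ of measure at least $1/2$ on which
\begin{equation}\label{eq:sep}
|B_j/B_k-1|\ge cv_k\quad\text{for all $j$ with }v_j<0<w_j.
\end{equation}
Take $s$ in this subset. There are three cases.
\begin{itemize}
\item If $B_k\le B_*/2$, the second term of \eqref{eq:Q} is at least $cv_k^2B_k$.
\item If $B_k>B_*/2$ and $\sum_jv_jB_j\ge v_kB_k/2$, the first term is at least $v_k^2B_k/8$.
\item Otherwise $B_k>B_*/2$, and some $j$ satisfies $-v_jB_j\ge v_kB_k/(2d)$. As $B_j<2B_k$, we get $v_j^2B_j\ge v_k^2B_k/(8d^2)$. Furthermore, by \eqref{eq:sep},
\[
\Big(1-\frac{B_j}{B_*}\Big)+\Big(1-\frac{B_k}{B_*}\Big)\ge\frac{|B_j-B_k|}{B_*}\ge cv_k.
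\]
So the second term of \eqref{eq:Q} is at least $cv_k^3B_k$.
\end{itemize}
In every case $\mathcal Q_{\z_s,\bm w}(\bm v)\ge cv_k^3w_k$, with $c$ independent of $\bm w$. Integrating in $s$ and $\bm w$, and using $\int w_k\dd S=1$, proves \eqref{eq:cubic}.

As $H$ is Lipschitz, we also have $G\ge(\sigma(\z')-C\|\bm v\|)\|\bm v\|^2$. A suitable convex combination of this inequality and \eqref{eq:cubic} gives \eqref{eq:stab}.

\emph{Proof of (iii).} Uniqueness follows from (ii), since $\mathcal B$ is arbitrary. Let $\z\in[z_-,z_+]^d$. If $z_k=z_+$, then \eqref{eq:gbounds} gives $\sum_jg_{jk}\le z_+$, so $\Phi_k(\z)\ge0$. If $z_k=z_-$, it gives $\sum_jg_{jk}\ge dz_+$, so $\Phi_k(\z)\le0$. By the Poincar\'e--Miranda theorem, a continuous field with these signs on opposite faces of a box vanishes somewhere in the box. \qed

\subsection{Proofs of Theorem \ref{th:minimax} and Corollary \ref{cor:rates}}\label{sec:proofminimax}

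\begin{proof}[Proof of Theorem \ref{th:minimax}(i)]
Here $N(h)=n\psi(h)$. Let $n$ be large. The definition of $r_\rho(1)$ gives $1/\delta_n\le r_\rho(1)$, and hence $\ab\ge1/n$. By (III.2) and (III.4), $A_n+\omega_1(h_n,2\ab)\le Cr_\rho(1)$.

Similarly, the square root in \eqref{eq:eps} is at most $r_\mu(u)$. If $r_\mu(u)\le u$, then $nt_n(u)\ge u/r_\mu(u)^2\ge1$, and (III.3) and (III.4) give $b(\tilde h_n(u),2t_n(u))\le Cr_\mu(u)$. Thus $\eps_n\le C\overline R_n\to0$ on the whole class. Apply Theorem \ref{th:main}(i) to an arbitrary sequence of laws in the class. The optimization error is absorbed because $\overline R_n\ge r_\rho(1)\ge n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}(ii) and (iii)]
Let $\gamma=\gamma_1$ and $p_0=1/(2d)$. Let $\bm f_1,\dots,\bm f_d$ be the canonical basis, and write $[\bm w]$ for the Dirac mass at $\bm w$.

\emph{Step 1: a family of laws.} Take finitely many directions $\bm w$, each with a density $\phi_{\bm w}\ge0$ on $(0,p_0)$, of total mass at most one. Draw a label $(\bm w,R)$ with density $\phi_{\bm w}(R)$, or an empty label with the remaining probability. Set $U_j=R/w_j$ if the label is nonempty and $R\le p_0w_j$. Draw the other $U_j$ independently and uniformly on $(p_0,1)$. Let $X_j=U_j^{-\gamma}$. For $p_j\le p_0$,
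\begin{equation}\label{eq:rays}
\p(U_j\le p_j,\ j\in I)=\sum_{\bm w}\int_0^{\min_{j\in I}p_jw_j}\phi_{\bm w}(R)\dd R.
\end{equation}
Given a finitely supported spectral measure $S_0$, let $P_0$ be the law obtained with $\phi_{\bm w}\equiv S_0(\{\bm w\})$. Under $P_0$ the $U_j$ are uniform, the spectral measure is $S_0$, and $\overline C_{jk}=\lambda_{jk}$ on $[0,p_0]^2$. The empty label has probability at least $1/2$.

The \emph{modification} $(\bm w,\Delta,\ell)$ adds $\Delta$ to $\phi_{\bm w}$ on $(0,\ell)$. We define three pairs $(P_0,P_1)$, where $P_1$ results from the listed modifications. Put $\bm w_u=\bm f_1+u\bm f_2$.
\begin{enumerate}[label=(\Alph*)]
\item Let $u=1$, $r=r_\rho(1)/4$, $t_0=r^{1/\rho}$ and $S_0=\sum_j[\bm f_j]$. Apply $(\bm f_2,r,t_0)$.
\item Let $u\in(0,1]$, $r=(u\wedge r_\mu(u))/4$, $t_0=r^{1/\mu}$ and
\[
S_0=\tfrac12[\bm f_1]+\tfrac12[\bm w_u]+(1-\tfrac u2)[\bm f_2]+\textstyle\sum_{j\ge3}[\bm f_j].
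\]
Apply $(\bm w_u,r/u,ut_0)$, $(\bm f_1,-r/u,ut_0)$ and $(\bm f_2,-r,t_0)$.
\item Let $d\ge3$, $u\le r_\mu(u)$, $r=u/4$, $t_0=r^{1/\mu}$ and $S_0=[\bm f_1]+[\bm f_2+\bm f_3]+\sum_{j\ge4}[\bm f_j]$. Apply $(\bm w_u,r/u,ut_0)$, $(\bm f_1,-r/u,ut_0)$, $(\bm f_2+\bm f_3,-r,t_0)$ and $(\bm f_3,r,t_0)$.
\end{enumerate}
For large $n$ we have $t_0<p_0$, uniformly in $u$. Put $h=\Omega^{-1}(2r)$. Under hypothesis $0$, $\p_{y'}=P_0$ for all $y'$. Under hypothesis $1$, $\p_{y'}=P_1$ if $\|y'-y\|_E\le h$, and $\p_{y'}=P_0$ otherwise.

\emph{Step 2: both hypotheses belong to the class.} Condition (III.3) is automatic for $p\vee p'>p_0$, as $M\ge p_0^{-\mu}$. So $P_0$ satisfies (III.2) and (III.3).

In (B) and (C), \eqref{eq:rays} shows that the $U_j$ remain uniform under $P_1$. Its spectral measure is $S_1=S_0+\sum\Delta[\bm w]$, the sum being over the modifications. Each pair $j\ne k$ is affected by at most one modification. On $[0,p_0]^2$, the difference $|\overline C_{jk}-\lambda_{jk}|$ vanishes if $p\vee p'\le t_0$, and is at most $r(p\vee p')\le(p\vee p')^{1+\mu}$ otherwise.

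In (A), only the second margin changes, with $P_1(U_2\le p)=p+r(p\wedge t_0)$ for $p\le p_0$. Hence $a_2=(1+r)^\gamma$, and the left side of (III.2), with $q_0=1$, is at most $r\ind\{p>t_0\}\le p^\rho$. The spectral measure is still $S_0$, and $\overline C_{jk}=\lambda_{jk}=0$ on $[0,p_0]^2$ for $j\ne k$.

In all cases, the probabilities of any event under $P_0$ and $P_1$ differ by at most $2rt_0$. For $t<t_0$, \eqref{eq:rays} shows that those of the events defining $\omega_2(\cdot,t)$ differ by at most $rt$. So, for every $t$, $\omega_2(h',t)$ vanishes if $h'\le h$ and is at most $2r\le\Omega(h')$ if $h'>h$. This is (III.4).

In (A) and (B), both spectral measures give mass at least $1/4$ to every $\bm f_k$. By \eqref{eq:H}, $\bm v^\top H\bm v\ge\frac14\sum_kx_kv_k^2$. In view of \eqref{eq:box}, $\sigma$ is bounded below in terms of $d$ and $\gamma_1$.

\emph{Step 3: the hypotheses cannot be told apart.} The divergence $\chi^2=\int(\mathrm dP_0-\mathrm dP_1)^2/\mathrm dP_1$ is at most the same divergence between the laws of the labels. Under $P_1$, the probability of the empty label and the modified densities are at least $1/4$, with one exception. The exception is the density of $\bm f_3$ in (C), which contributes $rt_0=4r^2t_0/u$. Every other modification contributes at most $4\Delta^2\ell$, and the empty label at most $4r^2t_0^2$. Thus $\chi^2\le Cr^2t_0/u$.

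We have $2r<r_\rho(1)$ in (A), and $2r<r_\mu(u)$ in (B) and (C). By the definition of $r_\zeta$, it follows that $n\psi(h)r^2t_0<u$. The Kullback--Leibler divergence between the two laws of the sample is therefore at most $n\psi(h)\chi^2\le C$. By \cite[Theorem 2.2]{Tsy}, every test errs with probability at least $e^{-C}/4$ under one of the hypotheses. Hence the distance between the two values of $\bm\Theta^\star$ is a lower rate.

\emph{Step 4: separation.} Superscripts $0$ and $1$ refer to the two hypotheses. Both zeros $\z^0,\z^1$ lie in a fixed compact box $\mathcal B=[c,C]^d$, on which $\mathcal T(\cdot,\gamma)$ is bi-Lipschitz.

In (A), the equations read $\frac\gamma{1-\gamma}a_k^{1/\gamma}z_k^{1-1/\gamma}=\|\z\|_1$. Hence $\beta_2=a_2^{1/(1-\gamma)}$, and the two values of $\beta_2$ differ by at least $c\,r_\rho(1)$.

In (B) and (C), $\lambda^1_{12}(s)-\lambda^0_{12}(s)=(r/u)(s\wedge u)$. On $\mathcal B$ we have $x_1/x_2\ge c_2$ for some $c_2\in(0,1]$. Therefore
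\begin{equation}\label{eq:gain}
g^1_{12}-g^0_{12}\ge c\,\frac ru\int_0^{c_2u}s^{-\gamma}\dd s\ge c\,ru^{-\gamma}\qquad\text{on }\mathcal B.
\end{equation}

In (B), no other term of $\Phi_2$ changes. So $cru^{-\gamma}\le|\Phi^1_2(\z^0)|\le C\|\z^0-\z^1\|$. Choosing $u$ to nearly maximize $ru^{-\gamma}$, and taking the better of (A) and (B) for each $n$, proves (ii).

In (C), uniqueness and symmetry give $z^0_2=z^0_3$. The function $\Phi^0_2-\Phi^0_3$ vanishes on the hyperplane $\{z_2=z_3\}$. Its gradient is $H^0\bm v$ with $\bm v=\bm f_2-\bm f_3$. This gradient also vanishes on the hyperplane, because there $\bm v^\top H^0\bm v=0$ by \eqref{eq:H}, and $H^0$ is positive semidefinite. As $H^0$ is Lipschitz,
\[
|\Phi^0_2(\z)-\Phi^0_3(\z)|\le C(z_2-z_3)^2\qquad\text{on }\mathcal B.
\]
Apart from $g_{12}$, the terms of $\Phi_2$ and $\Phi_3$ change by $O(u)$. Evaluate at $\z^1$, where $\Phi^1_2=\Phi^1_3=0$, and use \eqref{eq:gain} with $r=u/4$:
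\[
C(z^1_2-z^1_3)^2\ge cu^{1-\gamma}-Cu.
\]
Since $u\le r_\mu(1)\to0$, we get $\|\z^1-\z^0\|\ge cu^{(1-\gamma)/2}$ for large $n$. Taking $u^{1-\gamma}\ge R^\circ_n/2$ proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For large $n$, $\underline R_n\ge\max\{r_\rho(1),r_\mu(1),R^\circ_n\}$.

In case (a), $r_\zeta(u)\asymp(u/n)^{s_\zeta}$ uniformly in $u$. Let $u_n=n^{-s_\mu/(1-s_\mu)}$, which solves $u=(u/n)^{s_\mu}$. Then $R^\circ_n\asymp u_n^{1-\gamma_1}=n^{-s_\circ}$, so $\underline R_n\ge cn^{-s}$. Moreover
\[
\overline R_n\le C\Big(n^{-s_\rho}+u_n^{1-\gamma_1}+n^{-s_\mu}\int_{u_n}^1u^{s_\mu-\gamma_1-1}\dd u\Big).
\]
The last term is $O(n^{-s_\mu})$ if $\gamma_1<s_\mu$, it is $O(n^{-s_\mu}\ln n)$ if $\gamma_1=s_\mu$, and it is $O(n^{-s_\circ})$ if $\gamma_1>s_\mu$.

In case (b), $r_\zeta(u)\asymp(\ln n)^{-\beta/D}$ uniformly for $n^{-1/2}\le u\le1$. Since $r_\mu$ is nondecreasing, $\overline R_n$ and $R^\circ_n$ are both of order $(\ln n)^{-(1-\gamma_1)\beta/D}$.

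All the claims now follow from Theorem \ref{th:minimax}.
\end{proof}

\section*{Conclusion}

The system that governs functional MEEs has a unique solution for every tail dependence structure, and a projected gradient iteration estimates it with a guaranteed error. When the Jacobian is invertible, the estimator is asymptotically normal under undersmoothing. With another tuning, it attains the minimax rate in the cases listed in Corollary \ref{cor:rates}, and comes within a logarithm of it for every covariate law.

Some questions remain open. We have not settled the logarithmic factor at $\gamma_1=s_\mu$. On the class $\mathcal P(0)$, our bounds are shown to match only in the cases of Corollary \ref{cor:rates}, which exclude $d=2$. Finally, the optimal tuning depends on $\rho$, $\mu$, $\Omega$ and $\psi$, and the step $1/\hat\Lambda$ is conservative. Data-driven choices of both would be useful in practice.

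\begin{thebibliography}{99}\small
\bibitem{BDM} N. Beck, E. Di Bernardino, M. Mailhot. Semi-parametric estimation of multivariate extreme expectiles. \emph{J. Multivariate Anal.} 184 (2021), 104758.
\bibitem{BKMR} F. Bellini, B. Klar, A. M\"uller, E. Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54 (2014), 41--48.
\bibitem{BSV} A. B\"ucher, J. Segers, S. Volgushev. When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Ann. Statist.} 42 (2014), 1598--1634.
\bibitem{CEHZ} J.-J. Cai, J. H. J. Einmahl, L. de Haan, C. Zhou. Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{J. R. Stat. Soc. B} 77 (2015), 417--442.
\bibitem{DGS} A. Daouia, S. Girard, G. Stupfler. Estimation of tail risk based on extreme expectiles. \emph{J. R. Stat. Soc. B} 80 (2018), 263--292.
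\bibitem{HF} L. de Haan, A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.
\bibitem{DLP} E. Di Bernardino, T. Lalo\"e, C. Pakzad. Estimation of extreme $L^1$-multivariate expectiles with functional covariates. arXiv:2303.16848, March 2023. All numbering and comments refer to this version.
\bibitem{DH} H. Drees, X. Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.} 64 (1998), 25--47.
\bibitem{EHL} J. H. J. Einmahl, L. de Haan, D. Li. Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition. \emph{Ann. Statist.} 34 (2006), 1987--2014.
\bibitem{EKS} J. H. J. Einmahl, A. Krajina, J. Segers. An M-estimator for tail dependence in arbitrary dimensions. \emph{Ann. Statist.} 40 (2012), 1764--1793.
\bibitem{GG} L. Gardes, S. Girard. Functional kernel estimators of large conditional quantiles. \emph{Electron. J. Stat.} 6 (2012), 1715--1744.
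\bibitem{GSU} S. Girard, G. Stupfler, A. Usseglio-Carleve. Functional estimation of extreme conditional expectiles. \emph{Econom. Stat.} 21 (2022), 131--158.
\bibitem{HW} P. Hall, A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.
\bibitem{MRS17} V. Maume-Deschamps, D. Rulli\`ere, K. Said. Multivariate extensions of expectiles risk measures. \emph{Depend. Model.} 5 (2017), 20--44.
\bibitem{MRS18} V. Maume-Deschamps, D. Rulli\`ere, K. Said. Extremes for multivariate expectiles. \emph{Stat. Risk Model.} 35 (2018), 111--140. Numbering as in arXiv:1704.07152.
\bibitem{NP} W. K. Newey, J. L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica} 55 (1987), 819--847.
\bibitem{PS} S. A. Padoan, G. Stupfler. Joint inference on extreme expectiles for multivariate heavy-tailed distributions. \emph{Bernoulli} 28 (2022), 1021--1048.
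\bibitem{Polyak} B. T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VW} A. W. van der Vaart, J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Ziegel} J. F. Ziegel. Coherence and elicitability. \emph{Math. Finance} 26 (2016), 901--918.
\end{thebibliography}
\end{document}
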